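# Optimism, Mixing, and Day-to-Day Play in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic Exponential Weights algorithm of Rakhlin and Sridharan mixes a fraction $\beta=1/T^2$ of the uniform distribution into its weights on every round. This step was introduced as protection against a deviating opponent. We ask what it does when nobody deviates, and find that it governs the duality gap of the strategies actually played. First, we show that in every game with at most $n$ actions per player, this gap averages $\mathcal O\big(\beta+(\log n\,\log^2(n/\beta)/T)^{1/4}\big)$ over $T$ rounds. Without mixing, no polynomial rate holds uniformly over games. Next, we prove our main result, a matching lower bound. For large games it is tight up to a constant in $n$, $T$ and $\beta$ simultaneously. For $\beta=1/T^2$, the exponent $1/4$ is already exact in games of constant size. The hard game has nine distinct actions, among which a slow cycle keeps restarting a fast oscillation.

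## 1 Introduction

Two uncoupled players who use optimistic Exponential Weights in a zero-sum game reach an equilibrium at the rate $\tilde{\mathcal O}(1/T)$, in the sense that their averaged strategies do [15]. The players, however, are paid according to the strategies they use on each round, and these can be much worse. Cai et al. [4, 5] exhibit $2\times2$ games in which the duality gap is constant after arbitrarily many rounds, and in which its average over $T$ rounds is $\Omega(1/\log T)$. They trace this behavior to the algorithm's inability to forget.

The algorithm in these lower bounds is not quite the one proposed by Rakhlin and Sridharan [15]. The original also mixes in a fraction $\beta=1/T^2$ of the uniform distribution. Its authors use this step to keep a divergence bounded when the opponent deviates, and remark that cooperating players can omit it. Over the whole game it moves a total mass of only $1/T$. Still, it is a way of forgetting. We therefore ask: *how does the quality of the strategies played by two cooperating players depend on the mixing rate?*

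First, we show that the original algorithm escapes the $1/\log T$ barrier. In every game, the duality gaps of its plays average $\tilde{\mathcal O}(T^{-1/4})$, with logarithmic dependence on the number of actions and no condition number. The bound extends to all $\beta$, and remains nontrivial for mixing rates as small as about $e^{-\sqrt T}$.

Second, we show that the exponent $1/4$ is correct. One might expect $1/2$, the exponent of optimistic gradient descent [7, 16], because optimism damps an oscillation of frequency $\omega$ within about $1/\omega^2$ rounds. We construct a game of constant size in which such an oscillation is restarted about $\sqrt T$ times. For large games, the same construction determines the worst case up to a constant factor for every $\beta\in[0,1]$.

Third, we compare mixing rates. In large games the choice $\beta=1/T^2$ turns out to be optimal. In small games, a larger $\beta$ gives a polynomial improvement.

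## 2 Optimistic Exponential Weights with Mixing

Let $A\in[-1,1]^{n\times m}$, where without loss of generality $n\ge m$ and $n\ge2$. Player I chooses $f\in\Delta_n$ to minimize $f^\top Ax$, and Player II chooses $x\in\Delta_m$ to maximize it. The duality gap of $z=(f,x)$ is
$$\mathrm{Gap}(z)=\max_j\,[f^\top A]_j-\min_i\,[Ax]_i .$$
Fix $\eta=1/11$ and $\beta\in[0,1]$. Let $f_0=g_0=g_0'$ and $x_0=y_0=y_0'$ be uniform. The algorithm of [15] is as follows.

> On round $t\ge1$, Player I performs
> $$f_t(i)\propto g'_{t-1}(i)e^{-\eta[Ax_{t-1}]_i},\qquad g_t(i)\propto g'_{t-1}(i)e^{-\eta[Ax_t]_i},\qquad g'_t=(1-\beta)g_t+\tfrac\beta n\mathbf 1,$$
> and Player II performs
> $$x_t(j)\propto y'_{t-1}(j)e^{\eta[f_{t-1}^\top A]_j},\qquad y_t(j)\propto y'_{t-1}(j)e^{\eta[f_t^\top A]_j},\qquad y'_t=(1-\beta)y_t+\tfrac\beta m\mathbf 1 .$$
> The pair played is $z_t=(f_t,x_t)$.

The mixing step is the Fixed Share update of Herbster and Warmuth [12]. We use the norm $\|z\|^2=\|f\|_1^2+\|x\|_1^2$.

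Without mixing, the squared movements $\|z_t-z_{t-1}\|^2$ have a bounded sum [2, 16]. Treating mixing as an error in that argument costs an extra $\beta T$. The next lemma avoids this cost.

**Lemma 1.** *For any $A$ and $\beta\in(0,1]$, there is a pair $z^\beta$ such that for all $s\ge0$,*
$$\sum_{t>s}\|z_t-z_{t-1}\|^2\le 82\,e^{-\beta s/(2n)}\log n,\qquad \|z_s-z^\beta\|^2\le12\,e^{-\beta s/(2n)}\log n .$$

The pair $z^\beta$ is a rest point of the algorithm. The idea of measuring divergence from such a point comes from the analysis of mutation dynamics, such as that of Abe et al. [1], who use a sufficiently small step size. Here the step size is an absolute constant.

In [15] the step sizes are adaptive and capped at $1/11$. They fall below the cap only if the sum of squared movements exceeds $\frac{121}4\log^2(mT)$. By Lemma 1, this never happens in self-play when $\log^2(mT)\ge3\log n$, which includes all square games with $T\ge3$. In these cases our results apply verbatim to the adaptive algorithm.

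## 3 Duality Gap of the Played Strategies

We study $\frac1T\sum_{t=1}^T\mathrm{Gap}(z_t)$, the expected gap on a random round. It is also the sum of the two players' normalized regrets against their round-by-round best responses.

For $\beta=0$, the plays converge asymptotically [11, 14], and rates are known in terms of constants of the game [13, 16]. In particular, Cai et al. [5] bound the average gap by $\mathcal O(T^{-1/4}p_{\min}^{-1/2})$ when there is a fully mixed equilibrium with smallest probability $p_{\min}$. They also prove that no polynomial rate holds uniformly over games. Uniform guarantees have instead been studied for the single best round [5, 13, 17]. Rates of order $1/T$ are available for other algorithms, which regularize the game [9] or play running averages [6]. Our concern is the algorithm above.

Write $L=\log(n/\beta)$, with $L=\infty$ for $\beta=0$, and define
$$\mathrm{Rate}(n,T,\beta)=\beta+\left(\frac{L^2\log n}{T}\right)^{1/4}.$$

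**Proposition 2.** *There is an absolute constant $C$ such that for all $A$, $T$ and $\beta$,*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(z_t)\le C\min\{1,\mathrm{Rate}(n,T,\beta)\}.$$

The proof combines Lemma 1 with two known ideas. Fixed Share has small regret on every interval [10, 12], and interval regret controls dynamic regret when the losses vary slowly [3]. The second idea was applied to optimistic self-play in [5].

In small games, the exponential factor in Lemma 1 rewards a larger mixing rate.

**Corollary 3.** *For $\beta>0$ and every $t$,*
$$\mathrm{Gap}(z_t)=\mathcal O\big(\beta+e^{-\beta t/(4n)}\sqrt{\log n}\big).$$
*Let $n\le T$. If $\beta=8n\log T/T\le1$, every round $t\ge T/2$ has gap $\mathcal O(n\log T/T)$. If $\beta=n^{3/7}T^{-4/7}$, the average gap over all $T$ rounds is $\mathcal O(n^{3/7}T^{-4/7}\log^{3/2}T)$.*

These two choices are tuned for self-play. We do not claim that they preserve the regret bound of [15] against a deviating opponent.

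## 4 Lower Bound and Sustained Oscillations

Let
$$\mathcal G(n,T,\beta)=\sup_{A\in[-1,1]^{n\times n}}\frac1T\sum_{t=1}^T\mathrm{Gap}(z_t).$$
The following is our main result.

**Proposition 4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $T\ge\log^4n$ and $0\le\beta\le\min\{1,n/T^2\}$, and put $\lambda=\log n/\log(nT)$. Then*
$$\mathcal G(n,T,\beta)\ge c\,\lambda\,\min\big\{\sqrt\lambda,\ \mathrm{Rate}(n,T,\beta)\big\}.$$
*The bound is attained by a skew-symmetric matrix with at most nine distinct rows.*

Propositions 2 and 4 immediately give the following.

**Corollary 5.** *(i) For every fixed $n\ge n_0$, the algorithm of [15] satisfies*
$$\Omega\big(T^{-1/4}(\log T)^{-1/2}\big)\le\mathcal G(n,T,T^{-2})\le\mathcal O\big(T^{-1/4}(\log T)^{1/2}\big).$$
*(ii) If $n\ge\max\{n_0,T^2\}$ and $T\ge\log^4n$, then for every $\beta\in[0,1]$, with absolute constants,*
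$$\mathcal G(n,T,\beta)=\Theta\left(\min\left\{1,\ \beta+\Big(\frac{\log n\,\log^2(n/\beta)}T\Big)^{1/4}\right\}\right).$$

In the regime of (ii), the average gap vanishes uniformly over games if and only if $\beta\to0$ and $\log(1/\beta)=o(\sqrt{T/\log n})$. The best rate over all $\beta$ is $(\log^3n/T)^{1/4}$, and $\beta=1/T^2$ attains it.

### 4.1 Origin of the Exponent

Here is the intuition. Suppose the play oscillates with amplitude $a$ and frequency $\omega$. By Lemma 1, this can last $T$ rounds only if $Ta^2\omega^2\lesssim\log n$.

Now add a *witness*, an action whose advantage follows the oscillation but is slightly negative on average. It certifies a gap of order $a$. Its logarithmic weight sinks to about $-L$, where mixing holds it, and from there swings by $a/\omega$. The players therefore ignore it as long as $a/\omega\lesssim L$. The largest amplitude satisfying both constraints is $(L^2\log n/T)^{1/4}$.

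The difficulty is that the oscillation dies out after $1/\omega^2$ rounds, which is about $\sqrt T$ when $\beta=1/T^2$. A fixed matrix has to keep restarting it. We use the fact that a group of actions oscillates at a frequency proportional to its total probability. While the group is rare, the oscillation is frozen, and a weak push can build up a displacement. When the group returns, the displacement is released as a fast oscillation.

### 4.2 The Game

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and let $J$ be rotation by $90^\circ$. There are nine types of action:

- three *rotors* $\mathsf R=\{\mathsf r_1,\mathsf r_2,\mathsf r_3\}$, with $k$ copies each;
- two actions $\mathsf u,\mathsf v$, which together with the rotors form the *core* $\mathsf C$;
- three *witnesses* $\mathsf W=\{\mathsf w_1,\mathsf w_2,\mathsf w_3\}$;
- an *idle* action $\mathsf i$, with the remaining $n-3k-5$ copies.

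We set $A=-S/\eta$, where $S$ is skew-symmetric with
$$\begin{aligned}
&S(\mathsf r_j,\mathsf u)=\rho,\qquad S(\mathsf u,\mathsf v)=\nu\rho,\qquad S(\mathsf r_j,\mathsf v)=-\rho+\kappa\langle e_j,e_1\rangle,\\
&S(\mathsf r_j,\mathsf r_l)=\omega\langle e_j,Je_l\rangle,\\
&S(\mathsf w_j,\mathsf r_l)=\tfrac\eta2\big(\langle e_j,e_l\rangle-\tfrac a{100}\big),\qquad S(\mathsf w_j,\mathsf u)=S(\mathsf w_j,\mathsf v)=-\tfrac{\eta a}{200},\\
&S(\mathsf i,\mathsf w_j)=\eta,\qquad S(\mathsf c,\mathsf i)=\nu\quad(\mathsf c\in\mathsf C).
\end{aligned}$$
Entries not determined by these and skew-symmetry are zero. The parameters are chosen in the proof.

The first line makes $\mathsf R,\mathsf v,\mathsf u$ a slow rock-paper-scissors cycle, in which $\mathsf v$ pushes the rotors with strength $\kappa$. The second line is the fast oscillation, and the third lets the witnesses observe it. The idle action suppresses the witnesses at the start, and afterwards absorbs most of the mixed-in mass.

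## 5 Discussion

Mixing at rate $1/T^2$ has almost no effect on the guarantee for averaged strategies. For the played strategies, it improves the worst case from at least $1/\log T$ to $T^{-1/4}$, up to logarithms.

Several questions remain. Our constant $n_0$ is large, and we do not know the smallest game with exponent $1/4$. In fixed dimension, the two bounds in Corollary 5(i) differ by a factor $\log T$. We also do not know the best tuning for small games: a larger $\beta$ helps when $n$ is polynomially below $T^{3/4}$ and cannot help when $n\ge T^2$, but we have no matching lower bound for the exponent $4/7$.

## References

[1] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, and A. Iwasaki. Last-iterate convergence with full and noisy feedback in two-player zero-sum games. AISTATS, 2023.

[2] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML, 2022.

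[3] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[4] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS, 2024.

[5] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825.

[6] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. arXiv:2506.03464.

[7] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS, 2021.

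[10] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). NIPS, 2012.

[11] C. Daskalakis and I. Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. ITCS, 2019.

[12] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[13] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242.

[14] F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.

[15] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NIPS, 2013.

[16] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR, 2021.

[17] Dimension-dependent best-iterate convergence of optimistic multiplicative weights. arXiv:2612.26146.

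## Proofs

Write $w_t=(g_t,y_t)$, $w'_t=(g'_t,y'_t)$ and $F(z)=(Ax,-A^\top f)$. The map $F$ is linear and $\langle F(z),z\rangle=0$. Moreover, $\mathrm{Gap}(z)=\max_u\langle F(z),z-u\rangle$, and this function is $\sqrt2$-Lipschitz.

Let $\mathcal D$ be the sum of the two players' KL divergences. Let $\mathcal E(w,\ell)$ be the pair proportional to $we^{-\eta\ell}$, normalized for each player. Put $a_t=\|z_t-w_t\|$ and $d_t=\|z_t-z_{t-1}\|$.

We use the one-step inequality behind Lemma 1 of [15]. Suppose $z_t=\mathcal E(w,\ell')$ and $w_t=\mathcal E(w,\ell)$, where $\ell-\ell'=F(z_t)-F(z_{t-1})$. Expanding the divergences gives, for every pair $u$,
$$\eta\langle\ell,z_t-u\rangle=\mathcal D(u,w)-\mathcal D(u,w_t)-\mathcal D(w_t,z_t)-\mathcal D(z_t,w)+\eta\langle\ell-\ell',z_t-w_t\rangle .$$
By Pinsker's inequality $\mathcal D(u,w)\ge\frac12\|u-w\|^2$ (see [8]),
$$\eta\langle\ell,z_t-u\rangle\le\mathcal D(u,w)-\mathcal D(u,w_t)-\tfrac12a_t^2-\tfrac12\|z_t-w\|^2+\eta d_ta_t.\tag{1}$$

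### Proof of Lemma 1

Let $\mathcal M$ be the mixing map. By Brouwer's theorem there is a pair with $z^\beta=\mathcal E(\mathcal Mz^\beta,F(z^\beta))$, and its coordinates are positive. Define $\tilde w_t=\mathcal E(w'_t,F(z^\beta))$ and $K_t=\mathcal D(z^\beta,w_t)$. We claim that for some $\Gamma_t\ge(\beta/n)K_t$,
$$\mathcal D(z^\beta,\tilde w_t)\le K_t-\Gamma_t,\qquad\|\tilde w_t-w_t\|^2\le16\,\Gamma_t.\tag{2}$$

It suffices to prove this for each player and add. For Player I, the fixed point equation gives
$$\tilde g_t(i)\propto f^\beta(i)s'_i,\qquad s'_i=(1-\alpha_i)s_i+\alpha_i,\qquad s_i=\frac{g_t(i)}{f^\beta(i)},\qquad\alpha_i=\frac{\beta/n}{(\mathcal Mf^\beta)(i)}\in\Big[\frac\beta n,1\Big].$$
The function $h(s)=s-1-\log s$ is convex, with $h(1)=0$ and $h(s)\ge(s-1)^2/(2+2s)$. Also, $\mathrm{KL}(f^\beta,g_t)=\sum_if^\beta(i)h(s_i)$. Set $\Gamma=\sum_i\alpha_if^\beta(i)h(s_i)$. Using $\log s\le s-1$ and then convexity,
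$$\mathrm{KL}(f^\beta,\tilde g_t)=\log\sum_if^\beta(i)s'_i-\sum_if^\beta(i)\log s'_i\le\sum_if^\beta(i)h(s'_i)\le\mathrm{KL}(f^\beta,g_t)-\Gamma .$$
By Cauchy–Schwarz,
$$\sum_if^\beta(i)|s'_i-s_i|=\sum_i\alpha_if^\beta(i)|s_i-1|\le2\sqrt\Gamma.$$
Normalizing at most doubles this distance. Player II is treated in the same way, using $m\le n$. This proves (2).

Now apply (1) with $w=\tilde w_{t-1}$, $\ell=F(z_t)-F(z^\beta)$, $\ell'=F(z_{t-1})-F(z^\beta)$ and $u=z^\beta$. The left side is zero. With $b_t=\|z_t-\tilde w_{t-1}\|$, (2) gives $d_t\le b_t+a_{t-1}+4\sqrt{\Gamma_{t-1}}$, and so
$$\eta d_ta_t\le(\eta+8\eta^2)a_t^2+\tfrac\eta2(b_t^2+a_{t-1}^2)+\tfrac12\Gamma_{t-1}.$$
Since $\eta=1/11$, the potential $E_t=K_t+\frac14a_t^2$ satisfies
$$E_{t-1}-E_t\ge\tfrac14b_t^2+\tfrac15a_{t-1}^2+\tfrac12\Gamma_{t-1}.$$
The right side is at least $\frac\beta{2n}E_{t-1}$. By Cauchy–Schwarz, it is also at least $d_t^2/41$. The lemma follows from $E_0\le2\log n$ and $\|z_t-z^\beta\|\le a_t+\sqrt{2K_t}\le\sqrt{6E_t}$. ∎

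### Proof of Proposition 2

The gap is at most $2$, so we may assume $0<\beta\le1/2$, $T\ge4$ and $L^2\log n\le T$. For every $u$, mixing gives $\mathcal D(u,w'_t)\le\mathcal D(u,w_t)+4\beta$ and $\mathcal D(u,w'_t)\le2L$. By (1) with $w=w'_{t-1}$,
$$\eta\langle F(z_t),z_t-u\rangle\le\mathcal D(u,w'_{t-1})-\mathcal D(u,w'_t)+4\beta+\tfrac{\eta^2}2d_t^2 .$$
Sum over an interval $I$ and use Lemma 1. The average $\bar z_I$ of the plays in $I$ satisfies
$$\mathrm{Gap}(\bar z_I)=\mathcal O(\beta+L/|I|).\tag{3}$$

Let $b=\lceil\sqrt L\,(T/\log n)^{1/4}\rceil\le T$, and split the rounds into intervals with lengths in $[b,2b)$. For $t\in I$ we have $\|z_t-\bar z_I\|\le\sum_{s\in I}d_s$. Lemma 1 gives $\sum_{s\le T}d_s\le\sqrt{82\,T\log n}$. Therefore
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(z_t)=\mathcal O\Big(\beta+\frac Lb+b\sqrt{\frac{\log n}T}\Big)=\mathcal O(\mathrm{Rate}(n,T,\beta)).\qquad∎$$

### Proof of Corollary 3

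We may assume $\beta\le1/2$. By Lemma 1, $z_t\to z^\beta$, so (3) gives $\mathrm{Gap}(z^\beta)=\mathcal O(\beta)$. The first two claims now follow from Lemma 1 and the Lipschitz property.

For the third, apply Proposition 2 to the first $\min\{T,\lceil4n\log T/\beta\rceil\}$ rounds. Every later round has gap $\mathcal O(\beta)$. The gaps thus sum to $\mathcal O\big(\beta T+(n/\beta)^{3/4}\log^{3/2}T\big)$, and we substitute $\beta$. ∎

### Proof of Proposition 4

We fix a small absolute constant $\delta>0$, and then take $n_0$ large in terms of $\delta$. Constants in $\mathcal O(\cdot)$ do not depend on $\delta$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\delta$ fixed, uniformly in $T$, $\beta$ and the round.

**Step 1: parameters.** Set
$$k=\lceil n^\delta\rceil,\quad P=2\log(3k),\quad H=\min\{0.4L,\,2\log(nT)\},\quad\nu=\frac PH,\quad\Lambda=\min\Big\{L,\ \delta^2\nu\sqrt{T/P}\Big\},$$
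$$\omega=\frac{(P/T)^{1/4}}{\sqrt\Lambda},\quad a=\delta\Lambda\omega,\quad\rho=\delta P\omega^2,\quad\tau=\frac H\rho,\quad\kappa=\frac a\tau,\quad\sigma=a\omega,\quad\epsilon=e^{-1.3H}.$$
The slow cycle will have period of order $\tau$, and the rotors' probability will dip to about $e^{-H}$.

Since $L\ge\max\{\log n,2\log T\}$ and $2\delta\log n\le P=(2\delta+o(1))\log n$,
$$T\le e^{1.25H},\qquad\beta/n\le e^{-2.5H},\qquad\delta\lambda\le\nu\le6\delta.\tag{4}$$
Since $\log n\le T^{1/4}$ and $\lambda\ge1/(1+\log T)$, we have $P\le H\le\Lambda$ and $H=\mathcal O(T^{1/4})$. Hence $\omega\le T^{-1/4}$ and $\omega H=\mathcal O(T^{-1/16})$. Substitution gives
$$\begin{gathered}\omega\le a\le\delta^2\sqrt\nu,\qquad\kappa\le\rho\le\sigma,\qquad T\sigma^2=\delta^2P,\qquad a\kappa\le\sigma^2=o(\nu\rho),\\ \omega H=o(1),\qquad\omega=o(\nu),\qquad\tau=(\delta\nu\omega^2)^{-1}=o(T).\end{gathered}\tag{5}$$
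If $H=0.4L$, then $1/\omega\le T^{1/4}\sqrt{2.5H}$. Otherwise $1/\omega\le\sqrt T\le e^{H/4}$. In both cases,
$$1/\omega\le e^{0.315H},\quad\omega\tau\le e^{0.32H},\quad a\omega^3+\epsilon=o(\kappa),\quad T\epsilon=o(1),\quad\epsilon=o(\sigma^2).\tag{6}$$
All entries of $S$ are at most $\eta$ in absolute value, so $A$ is admissible.

We have $a=\min\{\delta(L^2P/T)^{1/4},\delta^2\sqrt\nu\}$. It therefore suffices to prove that $\mathcal G\ge\beta/2$ and $\mathcal G=\Omega(\delta\nu a)$.

In a skew-symmetric game the two players' updates coincide, so $x_t=f_t$. With $r_t=Sf_t$,
$$g_t\propto g'_{t-1}e^{r_t},\quad g'_t=(1-\beta)g_t+\beta\pi,\quad f_{t+1}\propto g'_te^{r_t},\quad\mathrm{Gap}(z_t)=\tfrac2\eta\max_ir_t(i).$$
Here we merge copies of an action, and $\pi$ is the image of the uniform distribution. The coordinates of $f_t$ and $g_t$ are within a factor $e^{2\eta}<1.2$ of those of $g'_{t-1}$.

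First consider the game in which one action beats all others by $1$ and the others tie. The losing actions have mass at least $\beta/2$ under every $g'_t$, so $\mathcal G\ge\beta/2$. This finishes the proof if $\beta>\delta\nu a$. From now on, assume
$$\beta\le\delta\nu a$$
and use the game of Section 4.2.

**Step 2: payoffs.** Put $q_t=f_t(\mathsf C)$ and $\mu_t=\sum_jf_t(\mathsf r_j)e_j$. Then
$$r_t(\mathsf i)=-\nu q_t+\eta f_t(\mathsf W),\qquad r_t(\mathsf w_j)=\tfrac\eta2\big(\langle e_j,\mu_t\rangle-\tfrac a{100}q_t\big)-\eta f_t(\mathsf i).\tag{7}$$
On the core, $r_t$ is the sum of the common nonnegative term $\nu f_t(\mathsf i)+\frac{\eta a}{200}f_t(\mathsf W)$ and the vector $b_t$ given by
$$\begin{aligned}
b_t(\mathsf u)&=\rho\big(\nu f_t(\mathsf v)-f_t(\mathsf R)\big),\\
b_t(\mathsf v)&=\rho\big(f_t(\mathsf R)-\nu f_t(\mathsf u)\big)-\kappa\langle e_1,\mu_t\rangle,\\
b_t(\mathsf r_j)&=\rho\big(f_t(\mathsf u)-f_t(\mathsf v)\big)+\langle e_j,\phi_t\rangle,
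\end{aligned}$$
where
$$\phi_t=\omega J\mu_t+\kappa f_t(\mathsf v)e_1-\tfrac\eta2\sum_lf_t(\mathsf w_l)e_l.\tag{8}$$

Let $I_t,Q_t,W_t$ be the masses of $\mathsf i,\mathsf C,\mathsf W$ under $g'_t$. Each core action earns $\nu+\mathcal O(\omega+W_{t-1})$ more than $\mathsf i$. When the witness mass is small, mixing raises the ratio $X=I/Q$ by at most $2\beta(1+X)$. Thus $X_t\le e^{-\nu/2+\mathcal O(W_{t-1})}X_{t-1}+2\beta$. As long as $\sum_{s<t}W_s=o(1)$, it follows that
$$I_t\le X_t\le2ne^{-\nu t/2}+\mathcal O(\delta a).\tag{9}$$

Let $u_t,v_t,p_t$ be the probabilities of $\mathsf u,\mathsf v,\mathsf R$ under $g'_t$, conditioned on $\mathsf C$. A positive distribution on the rotors is proportional to $\exp\langle e_j,\theta\rangle$ for a unique $\theta\in\mathbb R^2$. Let $\theta_t$ and $\hat\theta_t$ be these parameters for $g'_t$ and $f_t$. Define
$$\psi(\theta)=\log\tfrac13\sum_je^{\langle e_j,\theta\rangle}.$$
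Then $\mu_t=f_t(\mathsf R)\nabla\psi(\hat\theta_t)$. Moreover, $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(\theta)=\frac12\mathrm{Id}+\mathcal O(|\theta|)$.

**Step 3: the first rounds.** Let $t_0=\lceil2H/\delta\rceil$, so that $\nu t_0=(4+o(1))\log n$. We show by induction that
$$W_t\le\tfrac3ne^{-t/1000}+e^{-2.4H}\qquad(t\le t_0).\tag{10}$$
Assume this before round $t$. Then $\sum_{s\le t}(s+1)f_s(\mathsf W)=o(1)$.

Write $\mathrm{osc}$ for maximum minus minimum. Let $\Omega_s=\sum_{l=0}^s\mathrm{osc}_{\mathsf C}(r_l)$, with $\Omega_{-1}=0$. Mixing does not increase the oscillation of $\log(g/\pi)$ on any set. Hence $\log(g'_s/\pi)$ and $\log(f_{s+1}/\pi)$ have oscillation at most $2\Omega_s$ on $\mathsf C$.

Since $\sum_je_j=0$, this gives $|\mu_s|=\mathcal O(\Omega_{s-1})$. By (7), the same argument on $\mathsf W$ gives $|\sum_lf_s(\mathsf w_l)e_l|=\mathcal O(sf_s(\mathsf W)\Omega_{s-1})$. Thus (8) yields
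$$\Omega_s\le\big(1+\mathcal O(\omega+sf_s(\mathsf W))\big)\Omega_{s-1}+\mathcal O(\rho).$$
By (5), it follows that
$$\Omega_t=\mathcal O(\rho t_0)=o(a).\tag{11}$$

By Jensen's inequality, the logarithm of the normalizer of $g_s$ is at least $-\nu I_{s-1}-\mathcal O(\omega+W_{s-1})$. This has two consequences.

First, $Q_s\le e^{2\nu+\mathcal O(\omega+W_{s-1})}Q_{s-1}+\beta Q_0$, so $Q_s\le2e^{3\nu s}Q_0$. As $Q_0=(3k+2)/n$, we get $I_{s-1}=1-o(1)$ for $s\le\min\{t,t_0/40\}$.

Second, before mixing, round $s$ changes the logarithm of each witness's probability by at most $-\frac\eta2I_{s-1}+o(1)$. These changes sum to at most $-t/1000$ over $[1,t]$, and to at most $o(H)$ over any subinterval. Each round mixes in witness mass at most $3e^{-2.5H}$. This proves (10).

By (11), at time $t_0$ we have $p=1-o(1)$, both $u$ and $v$ equal to $(1+o(1))e^{-P/2}$, and $|\theta|=\mathcal O(\rho t_0)=o(a)$.

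**Step 4: equations of motion.** Call a distribution *regular* if

- its core mass is at least $1-\delta$ and its witness mass is at most $\epsilon$;
- its conditional probabilities $u,v,p$ are at least $e^{-1.1H}$;
- its rotor parameter has length at most $2a$.

By (9)–(11), $g'_s$ and $f_{s+1}$ are regular for $t_0-3\le s\le t_0$. We prove by induction that they remain so. Suppose this holds for $t_0-3\le s<t^*$, where $t^*\le T$. In Steps 4–7, $t$ ranges over $(t_0,t^*]$, and $\Delta$ denotes the change from $t-1$ to $t$.

By (4), mixing changes ratios of core probabilities by factors $1+\mathcal O(ke^{-1.4H})=1+\mathcal O(\epsilon)$. Both $b_t$ and $b_{t-1}$ are $\mathcal O(\sigma)$. Hence $g'_{t-1}$, $f_t$ and $g'_t$, conditioned on $\mathsf C$, agree up to factors $1+\mathcal O(\sigma)$.

By skew-symmetry, $\mathbb E_{f_t}[b_t\mid\mathsf C]=\mathcal O(\epsilon)$. Since $J\mu_t$ is orthogonal to $\mu_t$, also $\mathbb E_{f_t}[\langle e_j,\phi_t\rangle\mid\mathsf R]=\mathcal O(a\kappa+\epsilon)$. Expanding the exponentials gives
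$$\log\mathbb E_{g'_{t-1}}[e^{b_t}\mid\mathsf C]=\mathcal O(\sigma^2),\qquad\log\mathbb E_{g'_{t-1}}[e^{\langle e_j,\phi_t\rangle}\mid\mathsf R]=\mathcal O(\sigma^2).\tag{12}$$
The slow variables therefore satisfy
$$\begin{aligned}\Delta\log u_t&=\rho q_t(\nu v_t-p_t)+\mathcal O(\sigma^2),\\ \Delta\log v_t&=\rho q_t(p_t-\nu u_t)+\mathcal O(\sigma^2),\\ \Delta\log p_t&=\rho q_t(u_t-v_t)+\mathcal O(\sigma^2).\end{aligned}\tag{13}$$
The main terms cancel in $\Delta(\log u_tv_t+\nu\log p_t)$, and the errors sum to $\mathcal O(T\sigma^2)=\mathcal O(\delta^2P)$. Define the depth $Y_t=-H^{-1}\log p_t$. Using the values at $t_0$,
$$\big|\,Y_t-P^{-1}\log(u_tv_t)-1\,\big|\le\delta.\tag{14}$$

For the fast variable, put $\omega_t=\omega f_t(\mathsf R)$ and $\kappa_t=\kappa f_t(\mathsf v)$. Then
$$\theta_t=\theta_{t-1}+\phi_t+\mathcal O(\epsilon),\quad\hat\theta_t=\theta_{t-1}+\phi_{t-1},\quad\phi_t=\omega_tJ\nabla\psi(\hat\theta_t)+\kappa_te_1+\mathcal O(\epsilon).\tag{15}$$
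Let $h=\nabla\psi(\theta_{t-1})$. Since $\hat\theta_{t-1}=\theta_{t-1}+\mathcal O(\sigma)$, we have $\phi_{t-1}=\omega_{t-1}Jh+\mathcal O(a\omega^2+\kappa)$. Also,
$$\omega_{t-1}=(1+\mathcal O(\delta))\omega_t,\qquad\nabla\psi(\hat\theta_t)=h+\big(\tfrac12\mathrm{Id}+\mathcal O(a)\big)\phi_{t-1}.$$
Substituting into (15) and using (6),
$$\theta_t=\theta_{t-1}+\chi+\kappa_te_1+o(\kappa),\qquad\chi=\omega_tJh-\tfrac12\omega_t^2h+\mathcal O(\delta\omega_t^2|h|).$$
Taylor's formula gives
$$\psi(\theta_{t-1}+\chi)=\psi(\theta_{t-1})-\big(\tfrac14+\mathcal O(\delta)\big)\omega_t^2|h|^2.$$
This is a local form of the energy dissipation studied in [13].

On the disc $|\theta|\le3a$ we have $|\nabla\psi|^2=(1+\mathcal O(a))\psi$. There, the function $2\sqrt\psi$ equals $(1+\mathcal O(a))|\theta|$ and is $(1+\mathcal O(a))$-Lipschitz. So the amplitude $N_t=2\sqrt{\psi(\theta_t)}$ obeys
$$N_t=(1-\zeta_t)N_{t-1}+\xi_t,\qquad\tfrac1{10}\omega_t^2\le\zeta_t\le\omega_t^2,\qquad|\xi_t|\le(1+\mathcal O(\delta))\kappa_t+o(\kappa).\tag{16}$$

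**Step 5: the slow cycle.** The errors in (13) are $o(\nu\rho)$, and $u_t,v_t,p_t$ change by factors $1+o(1)$ per round. By (14),
$$u_tv_t\le e^{-\delta P}=o(1)\qquad\text{whenever }Y_t\le1-2\delta.\tag{17}$$
From $t_0$ on, the play passes cyclically through four phases. All upper bounds below also apply to a phase cut short at $t^*$.

*Peak: a run of rounds with $p_t\ge1/2$.* Here $\Delta\log(u_t/v_t)\in[-3\rho,-\rho/2]$ by (13), and $|\log(u_t/v_t)|\le2P$ by (14). The phase therefore lasts $\mathcal O(P/\rho)=\mathcal O(\delta\tau)$ rounds. On the first round after it, $p$ has decreased, so $u\le v+o(1)$. Since $u+v>1/2$, (17) gives $u=o(1)$.

*Fall: the following rounds, until $Y_t>1-2\delta$.* While $p<1/2$, (17) forces one of $u,v$ to be at most $4e^{-\delta P}$ and the other to be at least $1/2-o(1)$. They cannot exchange roles in one round. Thus $u$ stays small, $p$ keeps decreasing, and
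$$\Delta Y_t=(1+o(1))\,q_tv_t/\tau,\qquad\kappa_t=(1+o(1))\,a\,\Delta Y_t.\tag{18}$$
This phase lasts at most $3\tau$ rounds.

*Turn: the run of rounds with $Y_t>1-2\delta$.* Here $p_t=o(\nu)$, so $\Delta\log(u_t/v_t)\ge\nu\rho/2$. By (14), $|\log(u_t/v_t)|\le3\delta P$. The phase therefore lasts $\mathcal O(\delta\tau)$ rounds. On the first round after it, $p$ has increased, so $v\le u+o(1)$. Then (17) gives $v=o(1)$.

*Rise: the following rounds, until $p_t\ge1/2$.* As in the Fall, $v_t$ stays $o(1)$. Hence $\Delta\log p_t\ge\rho/3$, and the phase lasts at most $3\tau$ rounds.

By (14), each Peak after the first starts with $\log(u/v)\ge P/2$ and ends with $\log(u/v)\le-P/2$. It thus lasts at least $P/(4\rho)=1/(4\delta\omega^2)$ rounds. We call a consecutive Fall, Turn, Rise and Peak a *cycle*. A cycle lasts at most $7\tau$ rounds.

**Step 6: every cycle restarts the oscillation.** By (16) and Step 5, $\sum|\xi_t|$ is at most $(1+\mathcal O(\delta))a$ over a Fall, and is $\mathcal O(\delta a)$ over each other phase. In particular, $N_t\le a/100$ throughout the initial Peak.

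Suppose a cycle starts with $N\le a/100$. Then $N_t\le1.1a$ throughout the cycle. In its Peak $\omega_t\ge\omega/3$, so the $\zeta_t$ sum to at least $1/(360\delta)$. The cycle therefore ends with
$$N\le1.1ae^{-1/(360\delta)}+\mathcal O(\delta a)\le a/100.$$
By induction over cycles,
$$|\theta_t|\le1.2a.\tag{19}$$

We next bound the amplitude from below. When the Fall reaches depth $1/3$, (16) and (18) give $|\theta|\le(\frac13+\frac1{100}+\mathcal O(\delta))a$. Over the rest of the Fall and the Turn, (6) gives
$$\sum\omega_t=\mathcal O(\omega\tau e^{-H/3})=o(1).$$
By (15) and (18), the rest of the Fall thus translates $\theta$ by $\frac23ae_1+\mathcal O(\delta a)$. The Fall ends with $N\ge0.31a$.

During the Rise, $p_t$ grows geometrically at rate at least $\rho/3$. Hence
$$\sum\zeta_t=\mathcal O(\omega^2/\rho)=\mathcal O(1/(\delta P))=o(1),$$
and the Peak starts with $N\ge0.3a$. By (16),
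$$N_t\ge a/4\quad\text{on the first }\lfloor1/(10\omega^2)\rfloor\text{ rounds of the Peak of each cycle.}\tag{20}$$

**Step 7: the witnesses stay rare.** Fix $j$ and let $Z_t=g'_t(\mathsf w_j)/Q_t$. By (7), (12) and $\sigma^2=o(a)$,
$$Z_t\le e^{\gamma_t}Z_{t-1}+2\beta/n,\qquad\gamma_t=\tfrac\eta2\langle e_j,\mu_t\rangle-a/2500.$$
By (15), the vectors $\mu_t$ telescope:
$$\omega J\sum_{l=s+1}^t\mu_l=\theta_t-\theta_s+\mathcal O(\kappa(t-s)).$$
Since $\kappa/\omega=o(a)$, for $t_0\le s\le t$ we obtain
$$\sum_{l=s+1}^t\gamma_l\le\frac{|\theta_t-\theta_s|}\omega-\frac{a(t-s)}{3000}.\tag{21}$$

By (19), the first term on the right is at most $3a/\omega\le3\delta L$. For $s=t_0$ we need a better bound. By (16), $|\theta_t|=\mathcal O(\rho t_0+\kappa(t-t_0))$. The right side of (21) is then at most $\mathcal O(\rho t_0/\omega)=\mathcal O(at_0)=\mathcal O(\delta H)$.

Unrolling the recursion and using (4), (6) and (10),
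$$Z_t\le e^{-2.4H+\mathcal O(\delta H)}+\mathcal O\big(e^{-(1-3\delta)L}/a\big)\le e^{-2H},$$
where the second term is absent if $\beta=0$. Together with (9), (14) and (19), this shows that $g'_{t^*}$ is regular, with enough slack that $f_{t^*+1}$ is regular too. The induction is complete, and Steps 4–7 hold up to time $T$.

**Step 8: counting rounds.** Consider a round $t\ge T/2$ covered by (20). There $f_t(\mathsf R)\ge\frac12-\mathcal O(\delta)$ and $\hat\theta_t=\theta_t+o(a)$, so $|\mu_t|\ge a/20$. Some $e_j$ is within $60^\circ$ of $\mu_t$, and so $\langle e_j,\mu_t\rangle\ge a/40$.

Since $\log n+\log(1/a)=o(\nu T)$, (9) gives $f_t(\mathsf i)=\mathcal O(\delta a)$. By (7),
$$\mathrm{Gap}(z_t)\ge\tfrac2\eta r_t(\mathsf w_j)\ge\frac a{40}-\frac a{100}-\mathcal O(\delta a)\ge\frac a{100}.$$

As $t_0+\tau=o(T)$, the interval $[T/2,T]$ contains at least $T/(20\tau)$ complete cycles. Each contributes at least $1/(20\omega^2)=\delta\nu\tau/20$ such rounds. Therefore
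$$\frac1T\sum_{t=1}^T\mathrm{Gap}(z_t)\ge\frac{\delta\nu a}{40000},$$
which is the bound required in Step 1. ∎
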